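# On Tractable Preferences over Abductive Explanations for Decision Trees and Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance may have exponentially many abductive explanations, and the preferences of the explainee can be used to choose among them. Lexicographic preferences make this choice easy, while a preference for short explanations makes it NP-hard, even for decision trees. This paper classifies all complete, strictly monotone and preferentially independent preferences, which include all positive feature weightings. We call an explanation *competitive* when the explainee strictly prefers it to every redundant explanation. Assuming that 3SAT on $v$ variables needs circuits of size $2^{v^{\Omega(1)}}$, we prove that three properties of an explainee are equivalent: one preferred explanation given a decision tree can be found in quasi-polynomial time; decision trees have quasi-polynomially many competitive explanations; all preferred majoritary reasons given a random forest can be listed in quasi-polynomial time. A single comparison-based algorithm covers all these cases. For weights subject to small independent relative noise, we obtain an explicit criterion for expected polynomial time: every interval $[a,na]$ must contain only $\mathcal O(\log n)$ of the $n$ weights. This criterion is sufficient, and it is necessary under a nonuniform version of FPT $\neq$ W[1].

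## 1 Introduction

An *abductive explanation* of a prediction is a set of characteristics of the input instance that is enough to entail the prediction [Ignatiev *et al.*, 2019]. The irredundant ones are known as *sufficient reasons* [Shih *et al.*, 2018; Darwiche and Hirth, 2020]. For random forests, *majoritary reasons* offer an alternative that can be derived in polynomial time [Audemard *et al.*, 2022b], and the two notions agree on decision trees. Reasons of either kind can be exponentially many, so some of them must be selected for the *explainee*, the person who receives the explanation.

Audemard *et al.* [2022a] proposed to base this selection on a model of the explainee, and studied four such models. They showed that a prioritization of the features can be handled by a greedy algorithm, whereas feature weights lead to an NP-hard problem. They also observed experimentally that preferences may leave very few reasons.

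Their hardness result concerns one explainee, the one who gives weight 1 to every feature. That explainee is already hard to serve for decision trees [Barceló *et al.*, 2020]. The explainee with weights $1,2,4,8,\dots$ is served by the greedy algorithm. This leaves a basic question: *for which explainees can preferred reasons be computed efficiently?* Existing complexity classifications vary the classifier or the type of explanation (see, e.g., [Barceló *et al.*, 2020; Cooper and Marques-Silva, 2023; Bassan *et al.*, 2025]). We are not aware of one that ranges over explainees.

We answer the question, at the scale of quasi-polynomial time, for all complete preferences that are strictly monotone and satisfy the usual independence axiom. The answer links the cost of finding a reason to the number of reasons. Suppose that the explainee goes through the abductive explanations from best to worst. We call *competitive* those that come strictly before the first redundant one. If some small decision tree has many competitive explanations, we show that large 3SAT instances reduce to finding a single preferred reason *for that same explainee*. If no small decision tree has many, a simple extension of the greedy algorithm quickly lists all preferred reasons, even given a random forest.

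Under a circuit lower bound assumption for 3SAT, this yields a dichotomy (Theorem 1). Whenever any algorithm, however well tailored to the explainee, finds one preferred reason for decision trees in quasi-polynomial time, our generic algorithm finds all preferred majoritary reasons for random forests in quasi-polynomial time. In particular, a tractable preference of this type necessarily leaves few preferred reasons.

We then turn to weights. Their arithmetic matters: Fibonacci weights are NP-hard, and so are some weights that almost double from each feature to the next. A small amount of noise removes this sensitivity. Under an assumption about the Clique problem, we characterize exactly the weights that admit expected polynomial time after perturbation (Theorem 2). Exponential growth at any fixed rate is enough, while polynomial growth is not.

Section 2 fixes the notation. Section 3 introduces competitive explanations, states the dichotomy and gives the reduction. The algorithm is analyzed in Section 4, weights are studied in Section 5, and Section 6 concludes.

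## 2 Decision Trees, Random Forests, and Their Reasons

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and logarithms are in base 2. A function of $N$ is *quasi-polynomial* if it is at most $2^{(\log N)^{\mathcal O(1)}}$.

A *decision tree* $T$ is a binary tree whose internal nodes test Boolean features among $x_1,\dots,x_n$, each at most once per path, and whose leaves are labeled 0 or 1. A *random forest* $F=\{T_1,\dots,T_m\}$ classifies an instance $\boldsymbol x\in\{0,1\}^n$ as positive when more than $m/2$ of its trees do. Its size $|F|$ is its total number of nodes. We consider positive instances. An instance rejected by a strict majority of the trees is handled by exchanging the leaf labels.

Given $\boldsymbol x$, we identify a set $z\subseteq[n]$ with the conjunction of the literals of $\boldsymbol x$ whose indices are in $z$.

**Definition 1** *A set $z\subseteq[n]$ is* valid *for $\boldsymbol x$ given $F$ if it implies more than $m/2$ trees of $F$. A valid set is* redundant *if it has a valid proper subset. Otherwise it is a* majoritary reason.

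Supersets of valid sets are valid, $[n]$ is valid, and validity can be tested in $\mathcal O(n|F|)$ time. When $F=\{T\}$, the valid sets are the abductive explanations and the majoritary reasons are the sufficient reasons.

By a *CNF* we mean a monotone one, that is, a set of *clauses* $C\subseteq[n]$. Its *solutions* are the sets that meet every clause. To *force* a feature $i$ is to add the clause $\{i\}$. By distributivity, the disjunction of CNFs with $s_1,\dots,s_q$ clauses is a CNF with at most $s_1\cdots s_q$ clauses. The connection between explanations and such formulae is well known [Audemard *et al.*, 2021; Izza *et al.*, 2022]. We need a version that introduces no auxiliary feature.

**Lemma 1** *Let $\boldsymbol x$ be an instance. If $T$ has $s$ 0-leaves, the sets that imply $T$ are the solutions of a CNF with at most $s$ clauses, which are nonempty if $T(\boldsymbol x)=1$. Conversely, from a CNF $g$ with $s$ nonempty clauses, one can build in polynomial time a tree with $s$ 0-leaves and at most $2ns+1$ nodes whose valid sets for $\boldsymbol x$ are the solutions of $g$.*

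*Proof.* Associate with each path to a 0-leaf the set of features on which it disagrees with $\boldsymbol x$. A set $z$ implies $T$ iff it contradicts all these paths, that is, iff it meets all these sets.

Conversely, for $C\in g$, let $\boldsymbol x^C$ be $\boldsymbol x$ with the features of $C$ flipped. Take the tree that tests $x_1,\dots,x_n$ in order, outputs 1 as soon as no $\boldsymbol x^C$ is consistent with the answers, and outputs 0 on the instances $\boldsymbol x^C$. The sets associated with its 0-leaves are the clauses of $g$. ∎

We therefore use the vocabulary of valid sets for the solutions of CNFs as well.

## 3 On Competitive Explanations

We write $A\preceq B$ when the set of features $A$ is at least as good as $B$. As with costs, smaller is better. The strict part of $\preceq$ is denoted $\prec$.

**Definition 2** *An* independent preference *is a total preorder $\preceq$ on the subsets of $[n]$ such that $\emptyset\prec\{i\}$ for all $i$, and*
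$$A\preceq B\iff A\cup C\preceq B\cup C\qquad\text{whenever } C\cap(A\cup B)=\emptyset .$$
*A* preferred reason *is a $\preceq$-minimal valid set. An* explainee *is a sequence of independent preferences, one for each $n$, for which comparisons can be decided in time polynomial in $n$.*

The axioms imply that $A\prec B$ whenever $A\subsetneq B$, so preferred reasons are majoritary reasons. Every positive weight mapping $w$ gives an independent preference by comparing the sums $w(A)=\sum_{i\in A}w(i)$. This covers minimum-size, minimum-weight and lexicographic preferences. Some independent preferences cannot be represented by weights [Kraft *et al.*, 1959]. The inclusion-based relation of [Audemard *et al.*, 2022a] is only a partial order, but it is refined by a lexicographic preference.

One might expect the number of preferred reasons to govern the difficulty of finding one. It does not. With $w(i)=2^{n+1}+2^i$, the preferred reason is always unique, yet it has minimum size and is NP-hard to find. Near-ties must be counted too.

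**Definition 3** *A valid set is* competitive *if it is strictly preferred to every redundant valid set. For a given explainee and $s\geq 1$, $\kappa_n(s)$ is the largest number of competitive sets for a positive instance given a decision tree on $n$ features with at most $s$ 0-leaves. The explainee is* decisive *if $\kappa_n(s)$ is quasi-polynomial in $ns$.*

Preferred reasons are competitive, and competitive sets are irredundant. By Lemma 1, $\kappa_n(s)$ is also the largest number of competitive solutions of a CNF with at most $s$ clauses.

For example, take the clauses $\{1,2\}$ and $\{3,4\}$. With weights $13,12,11,10$, the four irredundant solutions weigh at most 24 and the redundant ones at least 33, so all four are competitive. With weights $8,4,2,1$, the redundant solution $\{2,3,4\}$ weighs 7, and only $\{2,4\}$ and $\{2,3\}$ are competitive.

Our main result uses the following assumption, in which any positive exponent will do.

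**(S)** *There is $\varepsilon>0$ such that, for all large enough $v$, every circuit deciding 3SAT on $v$ variables has size at least $2^{v^\varepsilon}$.*

**Theorem 1** *For any explainee in the sense of Definition 2, consider the following statements.*

1. *The explainee is decisive.*
2. *All preferred reasons for an instance given a random forest $F$ can be listed in time quasi-polynomial in $n+|F|$.*
3. *One preferred reason for an instance given a decision tree $T$ can be found in time quasi-polynomial in $n+|T|$.*

*Then (1) implies (2), by an algorithm that is the same for all explainees and accesses the preference only through comparisons, and (2) implies (3). Under (S), the three statements are equivalent.*

We start with the reduction. It has no control over the preference, and it can only add monotone constraints. The key point is that, on irredundant solutions, the *absence* of a feature is itself a monotone condition. This is reminiscent of the pseudo-complements of slice functions [Berkowitz, 1982].

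A family of sets *shatters* $I$ if every subset of $I$ is the intersection of $I$ with a member of the family. A family of subsets of $[n]$ that shatters no set of size $v+1$ has at most $\sum_{i\le v}\binom ni\le(n+1)^v$ members [Sauer, 1972; Shelah, 1972]. The idea of using this lemma to embed a hard problem in an arbitrary large family appears in [Ajtai, 1998; Papadimitriou *et al.*, 2008].

**Proposition 1** *Let $g$ be a CNF with at most $s$ clauses and $K\geq 1$ competitive solutions. These solutions shatter some set of size at least $\log K/\log(n+1)$. Given $g$, any set $I$ that they shatter, and a 3SAT instance $\psi$ with $r$ clauses on variables $(y_i)_{i\in I}$, one can build in polynomial time a CNF $g_\psi$ with at most $s+rs^3$ nonempty clauses and the following property. For every preferred solution $z^*$ of $g_\psi$, the formula $\psi$ is satisfiable iff it is satisfied by setting $y_i=1$ exactly for $i\in z^*\cap I$.*

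*Proof.* The first claim is the Sauer–Shelah lemma. For $i\in I$, associate with the literal $y_i$ the CNF $\{\{i\}\}$, and with $\neg y_i$ the CNF
$$g^{-i}=\{C\setminus\{i\}: C\in g\}.$$
Some solution of $g$ avoids $i$, so $g^{-i}$ has no empty clause. Let $g_\psi$ consist of $g$ and, for each clause of $\psi$, the disjunction of the CNFs associated with its literals.

Let $z$ be a competitive solution of $g$. It solves $g^{-i}$ iff $z\setminus\{i\}$ solves $g$. Since $z$ is irredundant, this holds iff $i\notin z$. Hence $z$ solves $g_\psi$ iff $z\cap I$ satisfies $\psi$.

Suppose that $\psi$ is satisfiable. Since $I$ is shattered, some competitive solution $z$ of $g$ solves $g_\psi$. Then $z^*$ is a solution of $g$ with $z^*\preceq z$, so it is competitive for $g$ as well. By the previous paragraph, $z^*\cap I$ satisfies $\psi$. The converse is immediate. ∎

In particular, if $\kappa_n(n^c)\ge2^{n^\delta}$ for some $c,\delta>0$ and all large $n$, then preferred reasons given decision trees cannot be found in polynomial time unless NP $\subseteq$ P/poly. The formula $g$ and the set $I$ serve as advice.

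## 4 On Computing Preferred Explanations

### 4.1 A Generic Algorithm

The algorithm decides the features one at a time and discards dominated partial solutions, in the tradition of [Nemhauser and Ullmann, 1969].

Number the features from the most costly to the least costly, so that $\{1\}\succeq\dots\succeq\{n\}$, and let $R_j=\{j+1,\dots,n\}$. A set $p\subseteq[j]$ is *$j$-feasible* if $p\cup R_j$ is valid. Let $o_j$ be a best $j$-feasible set, and define
$$B_j=\{p\subseteq[j] : p\text{ is $j$-feasible and } p\preceq o_j\cup R_j\}.$$
By independence, $B_j$ does not depend on which best set is taken as $o_j$. We have $B_0=\{\emptyset\}$, and $B_n$ is the set of all preferred reasons.

For $j=0,\dots,n-1$, the algorithm performs three steps:

1. Form the sets $p$ and $p\cup\{j+1\}$ for $p\in B_j$, and keep the $(j+1)$-feasible ones as candidates.
2. Find a best candidate $o$.
3. Retain the candidates $p'$ such that $p'\preceq o\cup R_{j+1}$.

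We call the pairs $(j,p)$ with $p\in B_j$ *states*.

**Proposition 2** *For any independent preference, the algorithm computes $B_1,\dots,B_n$. After sorting the features, it uses $\mathcal O(1)$ validity tests and comparisons per state.*

*Proof.* Let $p'\in B_{j+1}$ and $p=p'\cap[j]$. Then $p$ is $j$-feasible. Since $o_j\cup\{j+1\}$ is $(j+1)$-feasible,
$$p\preceq p'\preceq o_{j+1}\cup R_{j+1}\preceq o_j\cup\{j+1\}\cup R_{j+1}=o_j\cup R_j .$$
So $p\in B_j$, and every member of $B_{j+1}$ is a candidate. This includes $o_{j+1}$. Step 2 therefore finds a best $(j+1)$-feasible set, and step 3 returns $B_{j+1}$. ∎

The states thus form a binary tree rooted at $(0,\emptyset)$, in which the parent of $(j+1,p')$ is $(j,p'\cap[j])$. It remains to bound the size of this tree.

### 4.2 The Case of Decision Trees

A feature $i\le j$ is *light at level $j$* if $\{i\}\preceq R_j$, and *heavy* otherwise. Let $\ell$ be the largest number of light features at any level.

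**Lemma 2** *Let $g$ be a CNF on $[j]$ with at most $s$ clauses, and let $o\subseteq[j]$ be such that $o\preceq y$ for every solution $y\subseteq[j]$ of $g$. Then $g$ has at most $2^\ell\kappa_n(s+n)$ solutions $p\subseteq[j]$ such that $p\preceq o\cup R_j$.*

*Proof.* Let $H$ be the set of heavy features at level $j$, and fix a set $u$ of light ones. We show that at most $\kappa_n(s+n)$ of the solutions in question have light part $u$.

Build $g'$ from $g$ by dropping the clauses that meet $u$, deleting the light features from the other clauses, and forcing every feature of $\overline H=[n]\setminus H$. If an empty clause arises, there is nothing to count. Otherwise, the solutions of $g'$ are the sets $h\cup\overline H$ such that $h\subseteq H$ and $h\cup u$ solves $g$.

A redundant solution of $g'$ has the form $h\cup\{i\}\cup\overline H$, where $h\cup u$ solves $g$ and $i\in H\setminus h$. If $p=h_0\cup u$ is one of the solutions to be counted, then
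$$h_0\cup u\ \preceq\ o\cup R_j\ \preceq\ h\cup u\cup R_j\ \prec\ h\cup u\cup\{i\},$$
because $i$ is heavy. By independence, $h_0\cup\overline H\prec h\cup\{i\}\cup\overline H$. Thus $h_0\cup\overline H$ is a competitive solution of $g'$, which has at most $s+n$ clauses. ∎

Light features are few, because many features of similar cost would produce many competitive sets.

**Lemma 3** *Let $\lambda=\lfloor\log\kappa_n(n)\rfloor+1$. Then $\ell\le2\lambda\lceil\log n\rceil$.*

*Proof.* Consider $2\lambda$ consecutive features, named $a_1,b_1,\dots,a_\lambda,b_\lambda$ in order. We claim that
$$\{a_1\}\succeq\{a_\lambda,b_\lambda\}.\tag{1}$$
Take the clauses $\{a_r,b_r\}$ for $r\in[\lambda]$, and force all other features. This CNF has at most $n$ clauses, and the forced features can be ignored in comparisons. Exchanging one feature at a time shows that every irredundant solution $z$ satisfies
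$$z\preceq\{a_1,\dots,a_\lambda\}\preceq\{b_1,\dots,b_{\lambda-1}\}\cup\{a_1\}.$$
A redundant solution $z'$ contains some pair $\{a_r,b_r\}$, so
$$z'\succeq\{b_1,\dots,b_\lambda\}\cup\{a_r\}\succeq\{b_1,\dots,b_{\lambda-1}\}\cup\{a_\lambda,b_\lambda\}.$$
If (1) failed, all $2^\lambda>\kappa_n(n)$ irredundant solutions would be competitive. This proves (1).

It follows that $\{i\}\succeq Y$ for every set $Y$ of at most two features with indices at least $i+2\lambda$. Write $J(i,t)=\{i,\dots,i+t-1\}\cap[n]$. For $r=t-1,\dots,0$ in this order, replace the feature $i+r$ of $J(i,t)$ by $i+2\lambda+2r$ and $i+2\lambda+2r+1$, omitting indices above $n$. The inserted features are never already present, so
$$J(i,t)\succeq J(i+2\lambda,2t).$$
Let $L=2\lambda\lceil\log n\rceil$. Iterating from $t=1$ gives $\{i\}\succeq\{i+L,\dots,n\}$. If $i+L\le j\le n$, the right-hand side properly contains $R_j$, so $i$ is heavy at level $j$. Hence at most $L$ features are light at that level. ∎

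**Proposition 3** *Given a decision tree with at most $s$ 0-leaves, $|B_j|\le2^\ell\kappa_n(s+n)\le(2\kappa_n(s+n))^{\mathcal O(\log n)}$ for every $j$.*

*Proof.* The $j$-feasible sets are the solutions of those clauses of Lemma 1 that are contained in $[j]$. Apply Lemma 2 with $o=o_j$, then Lemma 3. ∎

### 4.3 The Case of Random Forests

The quantity $\kappa_n$ refers to single trees, and the valid sets of a forest need not be the solutions of any small CNF. We get around this by cutting each branch of the search into logarithmically many phases. Within a phase, a CNF can stand in for the majority vote.

Let $F$ have $m$ trees and at most $s$ 0-leaves in total. The *slack* of a state $(j,p)$ is the number of trees implied by $p\cup R_j$, minus $\lfloor m/2\rfloor+1$. It is an integer in $[0,m)$, and it does not increase from a state to its children. Put
$$q=\lceil\log(n+2)\rceil+2,\qquad M=2^{\ell+1}\kappa_n(s^q+2n).$$
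The next proof uses a sampling argument of the kind used for approximate majority [Ajtai, 1983].

**Lemma 4** *A state $(j,p)$ of slack $\sigma$ has, at each level $j'\ge j$, at most $M$ descendants of slack at least $\sigma/2$.*

*Proof.* Let $Q$ be the set of these descendants, $W=\{j+1,\dots,j'\}$, and $A$ the set of indices of the trees implied by $p\cup R_j$. For $t\in A$, take the CNF of $T_t$, drop the clauses that meet $p\cup R_{j'}$, and intersect the other clauses with $W$. Call the result $g_t$. Its clauses are nonempty by the definition of $A$.

For $v\subseteq W$, let $K(v)$ be the set of $t\in A$ such that $v$ does not solve $g_t$. Then $p\cup v$ is $j'$-feasible iff $|K(v)|\le\sigma$. If $(j',p\cup v)\in Q$, then $|K(v)|\le\sigma/2$.

Select each tuple of $A^q$ independently with probability
$$\rho=\min\{1,\ (n+2)/(\sigma+1)^q\}.$$
Let $g$ be the conjunction, over the selected tuples $(t_1,\dots,t_q)$, of $g_{t_1}\vee\dots\vee g_{t_q}$. It is a CNF with at most $s^q$ clauses, and $v$ solves it iff no tuple of $K(v)^q$ is selected.

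If $|K(v)|\ge\sigma+1$, then $v$ solves $g$ with probability at most $(1-\rho)^{(\sigma+1)^q}\le e^{-(n+2)}$. By a union bound, the probability that some such $v$ solves $g$ is less than $1/4$.

If $|K(v)|\le\sigma/2$, then $v$ fails to solve $g$ with probability at most $\rho(\sigma/2)^q\le(n+2)2^{-q}\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the members of $Q$ solve $g$.

We can thus fix $g$ so that at least half of the members of $Q$ solve it, and $p\cup v$ is $j'$-feasible whenever $v$ solves it. Force the features of $p$. Every solution $y\subseteq[j']$ of the resulting CNF contains a $j'$-feasible set, so $o_{j'}\preceq y$. Lemma 2, applied at level $j'$ with $o=o_{j'}$, gives $|Q|/2\le2^\ell\kappa_n(s^q+2n)$. ∎

**Proposition 4** *Given $F$, the number of states is at most $2\,(2(n+1)M)^{\log m+2}$.*

*Proof.* Split the path from the root to a state into phases. A phase that starts with slack $\sigma$ lasts as long as the slack is at least $\sigma/2$. The starting slack is more than halved from each phase to the next, and a phase starting with slack 0 is the last one. So there are at most $\log m+2$ phases.

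Given the first state of a phase, Lemma 4 leaves at most $(n+1)M$ choices for its last state. There are then at most two choices for the first state of the next phase. Summing over the number of phases gives the bound. ∎

**Proof of Theorem 1.** Suppose that the explainee is decisive. By Lemma 3, $\ell$ is polylogarithmic in $n$. Since $q=\mathcal O(\log n)$, the number $M$ is quasi-polynomial in $n+|F|$. Propositions 2 and 4 then give (2), and (3) is a special case of (2).

Now assume (3) and (S). For given $n$ and $s$, take a CNF $g$ attaining $\kappa_n(s)$, and a set $I$ of size $v\ge\log\kappa_n(s)/\log(n+1)$ shattered by its competitive solutions. A 3SAT instance on $v\le n$ variables has $\mathcal O(n^3)$ distinct clauses. By Proposition 1 and Lemma 1, it can be decided by finding one preferred reason given a tree of size polynomial in $ns$.

Hard-wiring $g$ and $I$ yields a circuit for 3SAT on $v$ variables whose size is quasi-polynomial in $ns$. By (S), $v$ is polylogarithmic in $ns$. The same then holds for $\log\kappa_n(s)\le v\log(n+1)$, which is (1). ∎

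## 5 On Weight Mappings

We now consider explainees given by a sequence of weight mappings $w_n:[n]\to\mathbb N^*$ whose values have polynomially many bits. The index $n$ is omitted when it is clear.

### 5.1 Crowded Weights

**Definition 4** *The* crowding *$D(w)$ is the largest number of features whose weights lie in a common interval $[a,na]$, where $a>0$.*

Let $b=\lceil\log(3n^4)\rceil$, so that $2^b\le6n^4$ and $b\le7\log n$.

**Lemma 5** *Let $1\le k\le D(w)/b$.*

*(i) We have $\kappa_n(7n^5)\ge n^k$.*

*(ii) From $w$ and a graph $G$ on $[n]$, one can build in polynomial time, with an exponent independent of $k$, a CNF with at most $8n^5$ nonempty clauses such that, if $G$ has a $k$-clique, one can be read from any minimum-weight solution. This remains true if each weight is afterwards multiplied by an arbitrary factor in $[1,1+1/(2n^2)]$.*

*Proof.* Choose disjoint blocks $V_1,\dots,V_k$ of $b$ features each, with all weights in $[a,na]$. The subsets of a block have weights in $[0,n^2a]$, a range covered by $3n^3$ half-open intervals of length $a/(2n)$. Since $2^b\ge3n^4$, each block $V_r$ has $n$ distinct subsets $A_{r,1},\dots,A_{r,n}$ with weights in one interval $[\theta_r,\theta_r+a/(2n))$. None of them contains another, since every feature of the block weighs at least $a$.

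For each $Y\subseteq V_r$ containing none of the $A_{r,u}$, take the clause $V_r\setminus Y$. These clauses express that a solution contains some $A_{r,u}$. Force all features outside the blocks, and ignore their weights from now on. This makes at most $7n^5$ clauses.

Call *canonical* the $n^k$ solutions whose block part is $A_{1,u_1}\cup\dots\cup A_{k,u_k}$, and let $\Theta=\sum_r\theta_r$. Canonical solutions weigh less than $\Theta+a/2$. A solution that is redundant or not canonical properly contains a canonical one, so it weighs at least $\Theta+a$. This proves (i).

For (ii), add the clause
$$(V_r\setminus A_{r,u})\cup(V_{r'}\setminus A_{r',u'})$$
for all $r<r'$ and all vertices $u,u'$ that are equal or nonadjacent. A canonical solution misses this clause iff $u_r=u$ and $u_{r'}=u'$. The canonical solutions that remain therefore encode the $k$-cliques of $G$.

The perturbation adds at most $n^2a/(2n^2)=a/2$ to the weight of any set of block features. Canonical solutions thus still weigh less than $\Theta+a$, and if one remains, every minimum-weight solution is canonical. ∎

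For weights and decision trees, this makes the running time polynomial in the number of competitive sets.

**Proposition 5** *Given a weight mapping and a decision tree with at most $s$ 0-leaves, $|B_j|\le(n\,\kappa_n(7n^5))^7\,\kappa_n(s+n)$ for every $j$. In particular, if $\kappa_n(s)$ is polynomial in $ns$, all minimum-weight reasons given a decision tree are listed in polynomial time.*

*Proof.* A feature $i$ that is light at level $j$ satisfies $w(j)\le w(i)\le w(R_j)\le n\,w(j)$. Hence $\ell\le D(w)$. With $k=\lfloor D(w)/b\rfloor$, Lemma 5 gives
$$2^\ell\le2^{b(k+1)}\le n^{7(k+1)}\le(n\,\kappa_n(7n^5))^7,$$
where the last step is trivial if $k=0$. Proposition 3 concludes the proof. ∎

### 5.2 Noisy Weights

Elicited or estimated weights are seldom exact. In the spirit of smoothed analysis [Spielman and Teng, 2004], fix the classifier, the instance and an integer $\phi\ge1$. Then draw $r_1,\dots,r_n$ independently and uniformly from $[n]$, and ask for a minimum-weight reason with respect to
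$$\tilde w(i)=w(i)\Big(1+\frac{r_i}{\phi n}\Big).$$
An algorithm runs in *smoothed polynomial time* if it is always correct for $\tilde w$ and its expected running time is polynomial in $n$, $\phi$ and the size of the classifier.

Beier and Vöcking [2006] characterized the binary optimization problems that become tractable when the noise is on the scale of the largest coefficient. Here the noise is relative to each weight, and we characterize the weights. The lower bound uses the following nonuniform version of FPT $\neq$ W[1].

**(C)** *For every $c$ there is $k$ such that, for all large enough $n$, no circuit of size $n^c$ decides whether an $n$-vertex graph has a $k$-clique.*

**Theorem 2** *Let $(w_n)$ be weight mappings whose values have polynomially many bits.*

*(a) If $D(w_n)=\mathcal O(\log n)$, the algorithm of Section 4.1 lists all minimum-weight majoritary reasons given a random forest in smoothed polynomial time.*

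*(b) Otherwise, assuming (C), a minimum-weight reason given a decision tree can be found neither in smoothed polynomial time nor, for the unperturbed weights, in polynomial time.*

The proof of (a) adapts the shifting argument by which Ta-Shma [2015] proves the isolation lemma of [Mulmuley *et al.*, 1987].

*Proof.* (a) Let $\mu$ be the least $\tilde w$-weight of a valid set. For a feature $f$, let $Z_f$ be the family of valid sets $z$ such that $\tilde w(z)\le\mu+4n\,w(f)$ and $z$ contains every feature $i$ with $w(i)<w(f)/2$.

Suppose that $f$ is the $j$-th feature in the order given by $\tilde w$, and let $p\in B_j$. Since $w\le\tilde w\le2w$, we have $\tilde w(R_j)\le2n\,w(f)$, and $R_j$ contains every $i$ with $w(i)<w(f)/2$. Moreover $\tilde w(o_j)\le\mu$, so
$$\tilde w(p\cup R_j)\le\mu+2\tilde w(R_j)\le\mu+4n\,w(f).$$
Thus $p\cup R_j\in Z_f$, and the number of states is at most $1+\sum_f|Z_f|$.

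Fix $f$, and let $H=\{i: w(i)>4\phi n^2w(f)\}$. For $h\subseteq H$, let $E_h\subseteq[n]^n$ be the set of noise vectors for which some $z\in Z_f$ has $z\cap H=h$. Translate $E_h$ by subtracting 1 from the coordinates in $h$ and adding 1 to those in $H\setminus h$.

Consider a vector of $E_h$, a corresponding set $z$, and the weights $\tilde w'$ given by the translated vector. For every valid $y$ with $y\cap H\ne h$,
$$\tilde w'(y)-\tilde w'(z)=\tilde w(y)-\tilde w(z)+\sum_{i\in(y\triangle z)\cap H}\frac{w(i)}{\phi n}>-4n\,w(f)+4n\,w(f)=0 .$$
So every valid set of minimum $\tilde w'$-weight meets $H$ exactly in $h$. The translates of the sets $E_h$ are therefore pairwise disjoint. They lie in $\{0,\dots,n+1\}^n$, so the expected number of distinct sets $z\cap H$ with $z\in Z_f$ is
$$\sum_h|E_h|/n^n\le(1+2/n)^n<8 .$$

A member of $Z_f$ is determined by its intersection with $H$ and its intersection with the features whose weights lie in $[w(f)/2,\,4\phi n^2w(f)]$. This range is covered by at most $\log(8\phi n^3)/\log n$ intervals of the form $[a,na]$. The expected number of states is thus at most
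$$1+8n\,(8\phi n^3)^{D(w)/\log n},$$
and (a) follows from Proposition 2.

(b) Since $D(w_n)/\log n$ is unbounded, for each $k$ there are infinitely many $n$ with $k\le D(w_n)/b$. For such $n$, hard-wire $w_n$, and turn an input graph into a decision tree by Lemma 5(ii) and Lemma 1.

Run the supposed algorithm with $\phi=2n^2$, stopping after twice the bound on its expected time. Accept if its output encodes a $k$-clique. A graph without a $k$-clique is never accepted, and a graph with one is accepted with probability at least $1/2$. After $n^2$ independent repetitions, some fixed outcome of the random choices is correct for all graphs on $[n]$, as in [Adleman, 1978].

We obtain circuits of size $n^c$, with $c$ independent of $k$, for infinitely many $n$. This contradicts (C). The argument for unperturbed weights is the same, without the random choices. ∎

The proof of (a) only uses the fact that supersets of valid sets are valid. It therefore also bounds the expected number of implicant tests needed to find the minimum-weight sufficient reasons for an arbitrary classifier.

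### 5.3 Growth Rates

Say that weights *grow at rate $\beta$* if, in increasing order, each is at least $\beta$ times the previous one. The next result shows that the growth rate guaranteeing tractability has threshold 2 in the worst case and threshold 1 under noise.

**Proposition 6** *Let $(w_n)$ be weight mappings whose values have polynomially many bits.*

*(i) If they grow at rate 2, then $|B_j|=1$ for all $j$, for every random forest.*

*(ii) For every $\beta<2$, there is a fixed sequence of weights growing at rate $\beta$ for which finding a minimum-weight reason given a decision tree is NP-hard. The problem is also NP-hard for the Fibonacci weights $1,2,3,5,8,\dots$*

*(iii) If the weights grow at a fixed rate $\beta>1$, all minimum-weight majoritary reasons can be listed in smoothed polynomial time.*

*(iv) If the ratio of the largest to the smallest weight is at most $2^{n^\alpha}$ for a fixed $\alpha\in(0,1)$ and all large $n$, then no polynomial-time or smoothed polynomial-time algorithm exists for decision trees, unless NP $\subseteq$ P/poly.*

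*Proof.* (i) Here $w(i)>w(R_i)$ for all $i$. If two subsets of $[j]$ first differ on feature $i$, their weights differ by at least $w(i)-w(\{i+1,\dots,j\})>w(R_j)$. So $B_j=\{o_j\}$, and the algorithm reduces to the greedy algorithm of [Audemard *et al.*, 2022a].

(ii) Fix $r\ge2$. Let $u_1,\dots,u_r$ be $1,2,\dots,2^{r-1}$, and let every later term be the sum of the $r$ previous ones. The case $r=2$ gives the Fibonacci weights. We have $u_{r+1}=2u_r-1$ with $u_r\geq r$. For $i>r$, we have $u_{i+1}=2u_i-u_{i-r}$ with $u_i\ge r\,u_{i-r}$. The sequence thus grows at rate $2-1/r$.

Form $\lfloor n/(r+1)\rfloor$ groups of $r+1$ features with consecutive weights, and force the leftover features. In each group, take the clauses $\{a,a'\}$, where $a$ is the heaviest feature and $a'$ ranges over the others. A minimum-weight solution takes, independently in each group, either $a$ alone or all the other features, since these options have the same weight. The competitive solutions therefore shatter the set of the heaviest features of the groups. This set and the CNF are explicit, so Proposition 1 gives a polynomial-time reduction from 3SAT.

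(iii) We have $D(w_n)\le1+\log n/\log\beta$, and Theorem 2(a) applies.

(iv) The weights are covered by $n^\alpha+1$ intervals of the form $[a,na]$, so $D(w_n)\ge n^{1-\alpha}/2$. Given a graph on $N$ vertices and $2\le k\le N$, add isolated vertices to reach a size $n$, polynomial in $N$, such that $D(w_n)/b\ge N$. The construction in the proof of Theorem 2(b) then gives polynomial-size circuits for Clique. ∎

## 6 Conclusion

We have studied how the cost of finding a preferred abductive explanation depends on the explainee. For complete, strictly monotone and independent preferences, and under assumption (S), quasi-polynomial time is achievable exactly when decision trees have quasi-polynomially many competitive explanations. At this scale, finding one preferred reason for a tree and listing all preferred majoritary reasons for a forest are tractable for the same explainees, and one algorithm serves them all. For noisy weights, and under assumption (C), expected polynomial time is characterized by the crowding, which can be read directly from the weights.

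Three questions remain open. First, Theorem 1 does not separate polynomial from quasi-polynomial time in the worst case. For weights and decision trees, Proposition 5 gives a sufficient condition and Theorem 2(b) a necessary one, and we do not know whether the former is also necessary. Second, $\kappa_n$ can be difficult to evaluate. The weights proportional to $(3/2)^i$ are tractable under noise, but we do not know whether they are decisive. Third, Proposition 1 does not use the independence axiom, whereas the algorithm does, and a classification of preferences with interacting features is still missing.
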